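# How Much Traffic Makes Up for an Unknown Distribution? Posted Pricing with Log-Concave Time Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who posts prices for one item to agents arriving as a Poisson process. Valuations are i.i.d. in $[1,h]$ and decay according to a known *log-concave* discount. We ask which arrival rate lets a seller who does not know the distribution earn, on *every* distribution, as much as an informed seller with rate $\lambda$.

For deterministic price paths we answer exactly: identical valuations are the worst case. Once the rate suffices for them, the mechanism $\mathcal M_{\mathrm C}$ of Romano, Tartaglia, Marchesi and Gatti matches the informed seller on all distributions, with no hazard rate assumption. This holds even if the informed seller sees each valuation on arrival and charges it in full.

For a linear discount on a unit horizon and fixed $h$, the required rate is $2\lambda(\lambda-1)\ln h+O(1)$. Only $O(1)$ further expected agents are needed to match a prophet who collects the highest discounted valuation. For the same discount, a seller who may randomize and observe arrivals needs rate $(\frac43+o(1))\lambda^2\ln h$ to match informed posted pricing, and identical valuations are then no longer the worst case.

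## 1 Introduction

A seller who does not know her demand can invest in learning it or in attracting more customers. For auctions, Bulow and Klemperer (1996) compared the two options. With i.i.d. regular valuations, a second-price auction with one extra bidder earns at least as much as the optimal auction. The number of buyers needed for such a statement is now called *competition complexity* (Eden et al. 2017).

We make this comparison in the posted-price model of Romano et al. (2021), where agents arrive at random times and the item, such as a room to rent, loses value while it is unsold. They design a mechanism $\mathcal M_{\mathrm C}$ for the *identical valuation* (IV) setting, in which all agents share one unknown valuation. In the *random valuation* (RV) setting, they bound its competitive ratio under a monotone hazard rate (MHR) assumption. Their bound never exceeds $1/e$, and without some such assumption no ratio independent of the range is possible (Babaioff et al. 2017).

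In terms of competitive ratio, the RV setting is therefore much harder than the IV setting. We ask whether it is also harder in terms of traffic. If $\mathcal M_{\mathrm C}$ has enough customers to match the informed seller on identical valuations, how many more does it need for arbitrary distributions? For log-concave discounts, the answer is none.

**Original Contributions.** Our main tool is a comparison between the two settings. If $\mathcal M_{\mathrm C}$ extracts a fraction $k$ of a common valuation, then on every distribution it earns at least as much as a prophet with discount $e^{-t}$ and arrival rate $k/(1-k)$ (Lemma 2). We draw three consequences.

- For every log-concave discount, range and rate, we determine the competition complexity of deterministic price paths. It is the same against informed posted pricing as against optimal online stopping, and $\mathcal M_{\mathrm C}$ attains it (Theorem 1).
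- The same rate matches the prophet when the discount is exponential. An additive constant more suffices when it is linear (Theorem 2 and Corollary 1).
- With a linear discount and no extra traffic, the competitive ratio of $\mathcal M_{\mathrm C}$ over MHR distributions tends to exactly $\frac{h+1}{2h}$ as the rate grows (Corollary 2).

We then allow randomization and observation of arrivals, for the linear discount. The leading constant drops from $2$ to $4/3$, whereas identical valuations alone would give $1$ (Theorem 3).

**Other Related Works.** The closest work on competition complexity is by Brustle et al. (2022), who consider a known distribution, a fixed number of buyers and no discount. They show that no number of buyers lets online selection match the prophet on all distributions, while a $1-\varepsilon$ fraction takes $\Theta(\log\log 1/\varepsilon)$ times as many buyers. Later work treats non-identical distributions (Brustle et al. 2024), large markets (Kong and Murthy 2026) and cost minimization (Azar and Biran 2026). Our seller knows only the range. Exact matching is possible here because the range is bounded and the benchmark also waits for a random first arrival.

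Spending equally many agents on each price scale is the idea behind the mechanism of Babaioff et al. (2017), and it is the intuition for Lemma 2. Correa et al. (2019) show that, without a known range or extra buyers, $1/e$ is the best prophet inequality for an unknown distribution. Kim and Perchet (2026) study prophet inequalities with discounted rewards. Penumatsa and Udwani (2026) study pricing under random deadlines with known distributions.

## 2 Preliminaries

Agent $i$ arrives at the $i$-th point $W_i$ of a Poisson process. Her initial valuation $V_i$ is drawn independently from a distribution $F$ on $[1,h]$, which may have atoms. We write $L:=\ln h>0$ and $S(v):=\mathbb P\{V_i\ge v\}$.

The *discount* $\xi:[0,\infty)\to[0,1]$ is non-increasing, tends to $0$, and has $\xi(0)=1$. It is positive and continuous on $[0,T)$ and zero afterwards, where $T\in(0,\infty]$. **Throughout, $\ln\xi$ is concave on $[0,T)$.** In particular,
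$$\xi(s+t)\le\xi(s)\,\xi(t).\tag{1}$$
Up to a choice of time unit, the main examples are the *linear* discount $1-t$ with $T=1$, the *exponential* discount $e^{-t}$, and the *pure deadline* $\xi=1$ on $[0,1)$.

A *pricing strategy* is a deterministic measurable function $p:[0,T)\to\mathbb R_+$, and $q:=p/\xi$ is its *undiscounted price*. The item goes to the first agent with $V_i\ge q(W_i)$, who pays $p(W_i)$. We write $\mathbb E_F[\mathcal R_\mu(\mathcal M)]$ for the expected revenue of mechanism $\mathcal M$ at arrival rate $\mu$. Let
$$w_\mu(t):=\int_0^\infty\xi(t+s)\,\mu e^{-\mu s}\,ds$$
be the expected discount at the first arrival after $t$. On $[0,T)$ we have $w_\mu'=\mu(w_\mu-\xi)<0$, and $w_\mu(t)\to0$ as $t\to T$.

### Benchmarks and Competition Complexity

We use three benchmarks, each of which knows $F$ and has arrival rate $\lambda$.

- $\mathrm{OPT}_{\rm post}$ is the best expected revenue of a pricing strategy. This is the benchmark of Romano et al.
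- $\mathrm{OPT}_{\rm on}$ is the best expected reward of a stopping rule that observes $(W_i,V_i)$ and collects $V_i\xi(W_i)$ when it stops.
- $\mathrm{OPT}_{\rm off}:=\mathbb E[\max_iV_i\xi(W_i)]$ is the value of the prophet.

Clearly $\mathrm{OPT}_{\rm post}\le\mathrm{OPT}_{\rm on}\le\mathrm{OPT}_{\rm off}$. If $F$ is a point mass at $v$, all three equal $k^\star v$, where $k^\star:=w_\lambda(0)$.

**Definition 1.** The *competition complexity* $\mu_{\rm post}$ is the infimum of the rates $\mu$ at which a single pricing strategy earns at least $\mathrm{OPT}_{\rm post}$ for every $F$ on $[1,h]$. We define $\mu_{\rm on}$ and $\mu_{\rm off}$ likewise, and $\mu_{\rm iv}$ by restricting $F$ to point masses.

Thus $\mu_{\rm iv}\le\mu_{\rm post}\le\mu_{\rm on}\le\mu_{\rm off}$. All asymptotic statements are for fixed $h$ and $\lambda\to\infty$. The proofs are collected in the Appendix.

## 3 Identical Valuation Setting

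We recall $\mathcal M_{\mathrm C}$ in a convenient form. Given $\mu$, define $t_0\in(0,T)$ and $k=k(\mu)$ by
$$k=w_\mu(t_0),\qquad \mu\int_0^{t_0}\Big(\frac{\xi(t)}k-1\Big)dt=L.\tag{2}$$
The undiscounted price of $\mathcal M_{\mathrm C}$ is
$$q(t)=h\exp\Big(-\mu\int_0^t\Big(\frac{\xi(s)}k-1\Big)ds\Big)\quad\text{for }t\le t_0,$$
and $q(t)=1$ afterwards. (The general formula for $k$ printed by Romano et al. omits the shift by $t_0$. Their formula for the linear discount agrees with (2).)

**Proposition 1.** *System (2) has a unique solution, and $\mathcal M_{\mathrm C}$ earns $kv$ when the common valuation is $v$. The map $\mu\mapsto k(\mu)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.*

We denote the inverse map by $\Phi$. So $\Phi(k)$ is the rate at which $\mathcal M_{\mathrm C}$ extracts a fraction $k$ of a common valuation.

**Lemma 1.** *If a pricing strategy with rate $\mu$ earns at least $k'v$ for every common valuation $v\in[1,h]$, then $k'\le k(\mu)$. Hence $\mu_{\rm iv}=\Phi(k^\star)$.*

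This optimality statement is the log-concave case of Theorem 1 of Romano et al. Their proof sorts prices by exchanging adjacent time intervals. Each exchange postpones the lower price, which can lose revenue on the valuations between the two prices, and the sum of these losses is not controlled. We therefore give an independent proof.

## 4 Random Valuation Setting

**Auxiliary Definitions and Results.** For $m>0$, let
$$Z_m:=\max_iV_ie^{-z_i},$$
where $z_1<z_2<\dots$ is an independent Poisson process of rate $m$. This is the reward of a prophet with exponential discount. Counting the points with $V_ie^{-z_i}>y$ gives
$$G(y):=\mathbb P\{Z_m\le y\}=\exp\Big(-m\int_y^\infty\frac{S(v)}v\,dv\Big).\tag{3}$$

Formula (3) has a second reading. Suppose there is no discount, and the price falls from $h$ to $0$ while meeting $m$ expected agents per unit of log-price. Then $G(y)$ is the probability that the item is unsold when the price reaches $y$. So this descending price and the prophet have the same revenue distribution, for every $F$.

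Mechanism $\mathcal M_{\mathrm C}$ suffers from the discount, but it also slows its descent as time passes. The next lemma shows that the slowdown tuned for point masses compensates for the discount on every distribution.

**Lemma 2.** *Let $k=k(\mu)$ and $m=k/(1-k)$. For every $F$ on $[1,h]$,*
$$\mathbb E_F[\mathcal R_\mu(\mathcal M_{\mathrm C})]\ge\mathbb E[Z_m].$$

### 4.1 Matching the Online Benchmarks

**Theorem 1.** *For every log-concave discount, $h>1$ and $\lambda,\mu>0$, the following are equivalent.*

1. *Some pricing strategy with rate $\mu$ earns at least $k^\star v$ for every common valuation $v\in[1,h]$.*
2. *$k(\mu)\ge k^\star$.*
3. *$\mathbb E_F[\mathcal R_\mu(\mathcal M_{\mathrm C})]\ge\mathrm{OPT}_{\rm on}$ for every $F$ on $[1,h]$.*

*In particular, $\mu_{\rm iv}=\mu_{\rm post}=\mu_{\rm on}=\Phi(k^\star)$.*

The proof places $\mathrm{OPT}_{\rm on}$ and $\mathbb E[Z_m]$ on opposite sides of the fixed point of the contraction $x\mapsto k\,\mathbb E[\max\{V,x\}]$. Note that $\mathcal M_{\mathrm C}$ does not need to know $\lambda$. Also, restricting $F$ to any class that contains the point masses does not lower the required rate.

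### 4.2 Matching the Prophet

**Theorem 2.** *Let $\xi$ be log-concave and let $k\in(0,1)$ satisfy*
$$\lambda\int_0^T\xi(t)^{1/(1-k)}\,dt\le k.$$
*Then $\mathcal M_{\mathrm C}$ with rate $\Phi(k)$ earns at least $\mathrm{OPT}_{\rm off}$ for every $F$ on $[1,h]$.*

**Corollary 1.** *The competition complexities are as follows.*

| Discount | $\mu_{\rm iv}=\mu_{\rm post}=\mu_{\rm on}$ | $\mu_{\rm off}$ |
|---|---|---|
| linear | $2\lambda(\lambda-1)\ln h+O(1)$ | $\mu_{\rm iv}+O(1)$ |
| exponential | $(2\lambda^2+\frac43\lambda)\ln h+O(1)$ | $\mu_{\rm iv}$, for every $\lambda$ |
| pure deadline | $\lambda+(e^\lambda-1)\ln h$, for every $\lambda$ | not determined here |

Linear and exponential discounts make the required traffic quadratic rather than exponential, because they also penalize the benchmark. For example, take the linear discount with $h=2.8$ and $120$ expected agents, as in the rental scenario of Romano et al. Inequality (7) below shows that $\mathcal M_{\mathrm C}$ then matches, on every distribution, a prophet with $8$ expected agents.

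### 4.3 The Competitive Ratio of $\mathcal M_{\mathrm C}$ for MHR Distributions

Lemma 2 is also informative when there is no extra traffic.

**Corollary 2.** *For the linear discount and $\mu=\lambda$,*
$$\lim_{\lambda\to\infty}\ \inf_{F\text{ MHR on }[1,h]}\frac{\mathbb E_F[\mathcal R_\lambda(\mathcal M_{\mathrm C})]}{\mathrm{OPT}_{\rm post}}=\frac{h+1}{2h}.$$
*The same limit holds with $\mathrm{OPT}_{\rm off}$ in the denominator.*

### 4.4 A Mechanism that Observes the Arrivals

An *adaptive mechanism* may randomize, and its offer to agent $i$ may depend on $W_1,\dots,W_i$. Define $\mu^{\rm ad}_{\rm post}$ and $\mu^{\rm ad}_{\rm iv}$ as in Definition 1, with adaptive mechanisms in place of pricing strategies.

**Theorem 3.** *For the linear discount,*
$$\mu^{\rm ad}_{\rm post}=\big(\tfrac43+o(1)\big)\lambda^2\ln h,\qquad\mu^{\rm ad}_{\rm iv}=(1+o(1))\,\lambda^2\ln h.$$

The constants have a simple explanation. Suppose that, around time $s/\lambda$, each rejection lowers the log-price by $f(s)/\lambda$. As is common in online algorithms, shift this grid of prices at random. If a fraction $\pi$ of the agents has the valuation now being crossed, the relative loss is about
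$$\frac1\lambda\Big(s+f(s)\Big(\frac1\pi-\frac12\Big)\Big),$$
while the benchmark loses about $1/(\lambda\pi)$.

Identical valuations ($\pi=1$) force $f(s)\le2(1-s)$, and rare high valuations ($\pi\to0$) force $f(s)\le1$. The total descent $(\mu/\lambda^2)\int_0^1f$ must reach $\ln h$. The first constraint alone allows $\int_0^1f=1$, and the two together allow $3/4$.

## 5 Conclusion and Future Works

For deterministic price paths and log-concave discounts, the traffic that compensates for not knowing a single number also compensates for not knowing a whole distribution. Three cases remain open: the exact value of $\mu_{\rm off}$ beyond the exponential discount, discounts that are not log-concave, and adaptive mechanisms against $\mathrm{OPT}_{\rm on}$ and $\mathrm{OPT}_{\rm off}$.

# Appendix

## A Omitted Proofs for the IV Setting

### Proof of Proposition 1

With $k=w_\mu(t_0)$, the integrand in (2) is positive, since $\xi(t)\ge\xi(t_0)>w_\mu(t_0)$. The left side of the second equation is jointly continuous in $(\mu,t_0)$, and it increases strictly from $0$ to $\infty$ in $t_0$. So the solution is unique and continuous in $\mu$.

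If all agents accept from time $t\le t_0$ on, the continuation revenue solves $R'=\mu(R-q\xi)$ with $R(t_0)=k$. The function $kq$ solves the same problem. Hence the common valuation $v$ yields revenue $kv$.

Suppose $\mu'>\mu$ and $k(\mu')\le k(\mu)$. Since $w_{\mu'}\ge w_\mu$, the time $t_0$ for $\mu'$ is at least that for $\mu$. The left side in (2) is then strictly larger for $\mu'$, a contradiction. So $k$ is strictly increasing.

As $\mu\to0$, we have $k\le w_\mu(0)\to0$. If $k(\mu)\le c<1$ for all $\mu$, choose $s>0$ with $\xi(s)>c$. For large $\mu$ we have $w_\mu(s)>c$, so $t_0>s$ and $L\ge\mu s(\xi(s)/c-1)$, which is impossible. ∎

### Proof of Lemma 1

Rescale time so that $\mu=1$. Write $w=w_1$ and $y(t):=w(t)e^{-t}$, so that $y'(t)=-\xi(t)e^{-t}$. By log-concavity, $\xi(t+s)/\xi(t)$ is non-increasing in $t$. Hence $w/\xi$ is non-increasing.

**Step 1: nested acceptance sets.** For measurable $A\subseteq B\subseteq[0,T)$, let
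$$J_{A,B}(t):=\int_t^T\mathbf 1_A(s)\,\xi(s)\,e^{-|B\cap[t,s]|}\,ds.$$
Put $J=J_{A,B}$, $a=J_{A,A}$ and $b=J_{B,B}$, and assume $a(0)>0$. Since $a(t)$ is the expected discount at the first arrival in $A$ after $t$, and similarly for $b$, we have $a\le b\le w$.

On the interval $[0,t_1)$ where $a>0$, define $\alpha=w^{-1}(a)$ and $\beta=w^{-1}(b)$. Then $t\le\beta\le\alpha<T$. With $H:=e^\beta y(\alpha)=ae^{\beta-\alpha}$, we claim that
$$J(0)\ge H(0).\tag{4}$$

All these functions are locally Lipschitz. Writing $x=\xi(t)\ge\xi(\beta)$, almost everywhere we have
$$\alpha'=\mathbf 1_A\frac{x-a}{\xi(\alpha)-a},\qquad\beta'=\mathbf 1_B\frac{x-b}{\xi(\beta)-b}\ge\mathbf 1_B,$$
$$J'=\mathbf 1_BJ-\mathbf 1_Ax,\qquad H'=\beta'H-\alpha'\xi(\alpha)e^{\beta-\alpha}.$$
It suffices to show that $H'\ge\mathbf 1_BH-\mathbf 1_Ax$. Indeed, $(J-H)e^{-|B\cap[0,t]|}$ is then non-increasing. It tends to $0$ as $t\to t_1$, because $J$ and $H$ lie in $[0,a]$ and $a\to0$.

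Outside $A$, the inequality follows from $\beta'\ge\mathbf 1_B$. On $A$, with $d=\alpha-\beta$, it is equivalent to
$$P(x):=xe^d+a\,\frac{x-\xi(\beta)}{\xi(\beta)-b}-\xi(\alpha)\,\frac{x-a}{\xi(\alpha)-a}\ge0.$$
The function $P$ is affine. Since $w/\xi$ is non-increasing,
$$P(0)=\frac a{1-a/\xi(\alpha)}-\frac a{1-b/\xi(\beta)}\le0.$$
Let $\gamma=\xi(\alpha)/a-1>0$. On $[\beta,\alpha]$ we have $-w'/w=\xi/w-1\le\gamma$. Thus $\xi(\alpha)/\xi(\beta)\ge w(\alpha)/w(\beta)\ge e^{-\gamma d}$, and
$$P(\xi(\beta))\ge\frac{\xi(\beta)}\gamma\big(\gamma e^d-1-\gamma+e^{-\gamma d}\big)\ge0.$$
Hence $P(x)\ge0$ for all $x\ge\xi(\beta)$, which proves (4).

**Step 2: comparison with $\mathcal M_{\mathrm C}$.** Suppose a strategy with undiscounted price $q$ earns at least $k'v$ for all $v$, where $k'>k$. Let $A_v=\{t:q(t)\le v\}$ and $\theta_v=w^{-1}(J_{A_v,A_v}(0))$. On $A_v$ we have $q\le v-\int_1^v\mathbf 1_{A_u}\,du$. So (4) gives
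$$k'v\le v\,w(\theta_v)-\int_1^vJ_{A_u,A_v}(0)\,du\le v\,w(\theta_v)-e^{\theta_v}\int_1^vy(\theta_u)\,du.$$
For $\mathcal M_{\mathrm C}$, the acceptance sets are intervals $[t_v,T)$, and the same chain holds with equalities and with $k$ in place of $k'$.

In particular $w(\theta_v)>k$, so $\theta_v<t_0$. Let $c=(k'-k)e^{-t_0}$ and $\varphi(t)=(w(t)-k)e^{-t}$, which decreases on $[0,t_0]$. Then
$$v\varphi(\theta_v)\ge c+\int_1^vy(\theta_u)\,du,\qquad v\varphi(t_v)=\int_1^vy(t_u)\,du.$$
The set $\{v:\theta_v\ge t_v\}$ contains $h$, since $t_h=0$. Let $v_*$ be its infimum, and choose $v$ in it with $v<v_*+c$. As $y$ is decreasing,
$$\int_1^vy(t_u)\,du\ge v\varphi(\theta_v)\ge c+\int_1^{v_*}y(t_u)\,du.$$
This contradicts $y\le1$. ∎

## B Omitted Proofs for the RV Setting

### Proof of Lemma 2

For $v\in[1,h]$, let $t_v\in[0,t_0]$ solve $q(t_v)=v$, and put $\xi_v=\xi(t_v)\in(k,1]$. Let $R(v)$ be the expected revenue of $\mathcal M_{\mathrm C}$ given that the item is unsold at $t_v$. Then $R$ is Lipschitz, $R(1)=k$, and $R(h)$ is the total expected revenue.

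As a function of time, the continuation revenue has derivative $\mu S(q)(R-q\xi)$, while $q'=-\mu q(\xi-k)/k$. Let $D(v):=kv-R(v)$. Dividing the two derivatives gives, almost everywhere,
$$R'(v)=kS(v)\,\frac{v\xi_v-R(v)}{v(\xi_v-k)}=kS(v)\Big(1+\frac{D(v)}{v(\xi_v-k)}\Big).\tag{5}$$
Therefore
$$D'=k(1-S)-\frac{kS}{v(\xi_v-k)}\,D,\qquad D(1)=0.$$
This linear equation has a non-negative forcing term, so $D\ge0$. Replacing $\xi_v$ by $1$ can thus only decrease the right side of (5):
$$R'(v)\ge kS(v)\Big(1+\frac{D(v)}{v(1-k)}\Big)=mS(v)\,\frac{v-R(v)}v.$$

By (3), $G'=mSG/v$. Hence $(GR)'\ge mSG=vG'$. On $[0,1]$ we have $G(v)=G(1)v^m$, so $\int_0^1vG'(v)\,dv=kG(1)$. Since $G(h)=1$,
$$R(h)\ge kG(1)+\int_1^hvG'(v)\,dv=\mathbb E[Z_m].\qquad∎$$

### Proof of Theorem 1

Statement 3 implies 1 trivially, and 1 implies 2 by Lemma 1. Assume 2, and let $k=k(\mu)$ and $m=k/(1-k)$.

Suppose the benchmark's first agent arrives at time $s$ with valuation $V$. Stopping yields $\xi(s)V$. The later arrivals form a fresh copy of the process, so by (1) continuing yields at most $\xi(s)\mathrm{OPT}_{\rm on}$. Averaging over $s$ and using $k^\star\le k$,
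$$\mathrm{OPT}_{\rm on}\le k\,\mathbb E[\max\{V,\mathrm{OPT}_{\rm on}\}].\tag{6}$$

On the other hand, $Z_m=e^{-z_1}\max\{V_1,Z'\}$, where $Z'$ is a copy of $Z_m$ and $z_1,V_1,Z'$ are independent. Since $\mathbb E[e^{-z_1}]=k$, Jensen's inequality gives
$$\mathbb E[Z_m]\ge k\,\mathbb E[\max\{V,\mathbb E[Z_m]\}].$$
If $\Delta:=\mathrm{OPT}_{\rm on}-\mathbb E[Z_m]$ were positive, subtracting this from (6) would give $\Delta\le k\Delta$. So $\Delta\le0$, and Lemma 2 yields 3. ∎

### Proof of Theorem 2

Let $m=k/(1-k)$ and $Y=\max_iV_i\xi(W_i)$. By Lemma 2, it suffices to prove $\mathbb E[Y]\le\mathbb E[Z_m]$.

For $z>0$, put
$$\Lambda(z)=\lambda\,|\{t\ge0:\xi(t)>e^{-z}\}|,\qquad g(z)=mz-\Lambda(z),$$
and set both functions to $0$ for $z\le0$. By log-concavity, $\Lambda$ is concave on $(0,\infty)$, so $\Lambda(z)/z$ is non-increasing. Hence there is $z_0\in[0,\infty]$ such that $g\le0$ below $z_0$ and $g\ge0$ above it.

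Counting Poisson points and using $e^x\ge1+x$,
$$\mathbb P\{Y\le y\}=e^{-\mathbb E[\Lambda(\ln(V/y))]}=G(y)\,e^{\mathbb E[g(\ln(V/y))]}\ge G(y)\big(1+\mathbb E[g(\ln(V/y))]\big).$$
Integrate over $y$ and substitute $y=Ve^{-z}$. With $c_V(z):=e^{mz}G(Ve^{-z})$, we obtain
$$\mathbb E[Z_m]-\mathbb E[Y]\ge\mathbb E\Big[V\int_0^\infty c_V(z)\,e^{-(m+1)z}g(z)\,dz\Big].$$
By (3) and $S\le1$, the function $c_V$ is positive and non-decreasing, and it is constant for $z\ge\ln V$. So $c_V(z)g(z)\ge c_V(z_0)g(z)$ for all $z>0$. Finally, Fubini's theorem and the hypothesis give
$$\int_0^\infty e^{-(m+1)z}g(z)\,dz=\frac1{m+1}\Big(k-\lambda\int_0^T\xi(t)^{m+1}dt\Big)\ge0.\qquad∎$$

### Proof of Corollary 1

**Linear discount.** Here $w_\mu(t)=1-t-(1-e^{-\mu(1-t)})/\mu$. So $1-k-t_0=\theta/\mu$ for some $\theta\in(0,1)$, and (2) becomes $2kL=\mu(1-k)^2-\theta^2/\mu$. With $m=k/(1-k)$, it follows that
$$2Lm(m+1)\le\Phi(k)\le2Lm(m+1)+\frac1{2kL}.\tag{7}$$
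For $k=k^\star$ we have $m+1=\lambda/(1-e^{-\lambda})$, so $m(m+1)=\lambda(\lambda-1)+o(1)$.

The condition of Theorem 2 reads $\lambda/(m+2)\le m/(m+1)$. Equality holds when $m+1=\lambda+x$ with $x=1/(m+1)\le\min\{1,1/\lambda\}$. For this $m$,
$$m(m+1)=\lambda(\lambda-1)+x(2\lambda-1+x)\le\lambda(\lambda-1)+2.$$
Both entries now follow from (7).

**Exponential discount.** Here $w_\mu(t)=e^{-t}\mu/(\mu+1)$. The value $k^\star=\lambda/(\lambda+1)$ satisfies the condition of Theorem 2 with equality, so $\mu_{\rm off}=\mu_{\rm iv}$. With $\psi(x)=x-\ln(1+x)\le x^2/2$, system (2) at $k=k^\star$ becomes $L=\mu(\psi(1/\lambda)-\psi(1/\mu))$. Thus
$$0\le\mu-\frac L{\psi(1/\lambda)}\le\frac1{2L},\qquad\frac1{\psi(1/\lambda)}=2\lambda^2+\frac43\lambda+O(1).$$

**Pure deadline.** At $k=k^\star=1-e^{-\lambda}$, system (2) reads $\mu(1-t_0)=\lambda$ and $\mu t_0=(e^\lambda-1)L$. ∎

### Proof of Corollary 2

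By (7), the parameter $m$ of $\mathcal M_{\mathrm C}$ at rate $\lambda$ is $\Theta(\sqrt\lambda)$. Keeping only the first point of $Z_m$ with $V_i\ge v$, Lemma 2 shows that the revenue is at least $v\,mS(v)/(1+mS(v))$ for every $v$.

An MHR valuation can be written as $Q(E)$, where $E$ is a standard exponential variable and $Q:[0,\infty)\to[1,h]$ is non-decreasing and concave. Put $x_1=\ln m-\ln\ln\lambda$ and $x_2=\ln\lambda+\ln\ln\lambda$. Taking $v=Q(x_1)$ shows that the revenue is at least $Q(x_1)-o(1)$. A union bound gives $\mathrm{OPT}_{\rm off}\le Q(x_2)+h/\ln\lambda$.

Since $x_1/x_2\to1/2$, concavity gives $Q(x_1)\ge(1+Q(x_2))/2-o(1)$. All errors are uniform in $F$, and $Q(x_2)\le h$. So both ratios are at least $\frac{h+1}{2h}-o(1)$.

Conversely, take the MHR valuation $V=1+(h-1)E/\ln\lambda$, conditioned on $E\le\ln\lambda$. Every fixed undiscounted price below $h$ is accepted at a rate tending to infinity, so $\mathrm{OPT}_{\rm post}\to h$.

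Before $t_0$, mechanism $\mathcal M_{\mathrm C}$ meets $\lambda t_0\le\lambda(1-k)=O(\sqrt\lambda)$ expected agents. For fixed $\varepsilon>0$, the probability that one of them has $E>(\frac12+\varepsilon)\ln\lambda$ is $O(\lambda^{-\varepsilon})$. After $t_0$ the price is at most $1$. Hence the revenue is at most $\frac{h+1}2+o(1)$. ∎

### Proof of Theorem 3

We treat both claims together. Let $f(s)=\min\{1,2(1-s)\}$ for arbitrary distributions, and $f(s)=2(1-s)$ for point masses. Let $\mu=c\lambda^2$ with $c>0$ fixed. We show that $c\int_0^1f>L$ suffices for all large $\lambda$, and that success along a sequence $\lambda\to\infty$ requires $c\int_0^1f\ge L$. This is enough, because an adaptive mechanism can simulate a lower rate by ignoring agents at random.

**Upper bound.** Since $1-t\le e^{-t}$, we have $k^\star\le\lambda/(\lambda+1)$. The argument for (6), applied to posted prices, gives
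$$\mathrm{OPT}_{\rm post}\le\frac\lambda{\lambda+1}\max_v\big\{S(v)v+(1-S(v))\mathrm{OPT}_{\rm post}\big\}.$$
So there is $v\in[1,h]$ with $\pi:=S(v)>0$ and
$$\mathrm{OPT}_{\rm post}\le\frac v{1+1/(\lambda\pi)}.\tag{8}$$
For a point mass, $\pi=1$.

Choose $\varepsilon\in(0,1)$ with $c(1-\varepsilon)\int_0^{1-\varepsilon}f\ge L$. Define
$$\sigma(x)=\frac{1-\varepsilon}\lambda\,f\Big(\min\Big\{\frac{\lambda x}\mu,1-\varepsilon\Big\}\Big),\qquad\ell(x)=L-\int_0^x\sigma.$$
The mechanism draws $U$ uniformly from $(0,1)$ and offers agent $i$ the undiscounted price $\max\{1,e^{\ell(i-U)}\}$. We have $\ell(\bar x)\le0$ at $\bar x=(1-\varepsilon)\mu/\lambda$. So the undiscounted price is $1$ from index $M=\lceil\bar x\rceil+1=O(\lambda)$ on.

Let $\ell(x_v)=\ln v$ and $s=\lambda x_v/\mu\le1-\varepsilon$. Continue the arrivals beyond time $1$, where sales earn zero. Let $I$ be the first index with $I-U\ge x_v$ and $V_I\ge v$. Then $X=I-U-x_v$ is the sum of a uniform variable on $[0,1)$ and an independent geometric number of failures. Therefore, for $\beta>0$,
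$$\frac1{\mathbb E[e^{-\beta X}]}=\frac\beta\pi+\frac\beta{e^\beta-1}.$$

The sale occurs at an index at most $\min\{I,M\}$. Since $\sigma$ is non-increasing, its undiscounted price is at least $ve^{-\sigma(x_v)X}$. Arrival times are independent of $U$ and the valuations. With $\kappa=1/(\mu-M)$, they satisfy $\mathbb E[\xi(W_i)]\ge1-i/\mu\ge e^{-\kappa i}$ for $i\le M$. The expected revenue $R$ thus obeys
$$R\ge v\,e^{-\kappa(x_v+1)}\,\mathbb E\big[e^{-(\sigma(x_v)+\kappa)X}\big].$$
Expanding, uniformly in $v$ and $\pi$,
$$\frac vR\le1+\frac{\pi s+(1-\varepsilon)f(s)(1-\pi/2)+O(1/\lambda)}{\lambda\pi}.$$
The main term of the numerator is affine in $\pi$. At $\pi=1$ it is at most $1-\varepsilon(1-s)\le1-\varepsilon^2$. For arbitrary distributions $f\le1$, so at $\pi=0$ it is at most $1-\varepsilon$. By (8), $R\ge\mathrm{OPT}_{\rm post}$ for large $\lambda$.

**Lower bound.** Fix a successful mechanism and an integer $r\ge2$, and let $\delta=1/r$. We test the mechanism on distributions in which each agent is independently *marked* with probability $\pi\in\{\delta,1\}$. Marked agents have valuation $e^u$, with $u\in(0,L]$, and the others have valuation $1$. For point masses only $\pi=1$ is used.

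Define the *loss* as $1-e^{-u}\cdot(\text{realized revenue})\in[0,1]$. The benchmark can post the undiscounted price $e^u$, which earns $e^uw_{\lambda\pi}(0)\ge e^u(1-1/(\lambda\pi))$. Hence
$$\mathbb E[\text{loss}]\le\frac1{\lambda\pi}.\tag{9}$$

Run the mechanism on $[0,1)$ as if every offer were rejected, and identify each offer with its log-undiscounted price. This random sequence does not depend on $u$, $\pi$ or the marks. It agrees with the real run up to the sale.

Let $K=\lceil\sqrt\lambda\rceil$, $\eta=L/K$ and $I_j=(L-j\eta,\,L-(j-1)\eta]$. For $1\le j\le K-r$, define the following.

- The *$j$-th cutoff* is the first offer that is at most $L-(j+r)\eta$. Earlier offers are positive, so unmarked agents reject them.
- The *counted offers* are those in $I_j$ that precede the $j$-th cutoff, or all those in $I_j$ if there is no cutoff. Let $\nu_j$ be their number and $n_j=\mathbb E[\nu_j]$.
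- For $u\in I_j$, let $d(u)\le\eta$ be the distance from $u$ down to the nearest counted offer at most $u$ that is made to a marked agent. If there is none, use the lower end of $I_j$.

*Step 1: the average distance.* Condition on the offers. The counted ones cut $I_j$ into gaps $g_0,\dots,g_\nu$, possibly of length zero. The integral of $d$ is half the sum of the squared lengths of the cells cut out by the marked offers. Its expectation is $\frac12g^\top\Sigma g$, where $\Sigma_{ab}=(1-\pi)^{|a-b|}$. This matrix is positive semidefinite, being an average of same-cell indicator matrices.

For $\nu\ge1$, the vector $z=(1,\pi,\dots,\pi,1)$ satisfies $\Sigma z=(2-\pi)\mathbf 1$. By Cauchy–Schwarz,
$$g^\top\Sigma g\ge\frac{(g^\top\Sigma z)^2}{z^\top\Sigma z}=\frac{(2-\pi)\eta^2}{2-\pi+\pi\nu}.$$
The resulting bound also holds for $\nu=0$. Jensen's inequality gives
$$\frac1\eta\int_{I_j}\mathbb E[d(u)]\,du\ge\frac{(1-\pi/2)\,\eta}{2-\pi+\pi n_j}.\tag{10}$$

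*Step 2: the case $\pi=\delta$.* Fix $u\in I_j$. Condition on the offers and on the marks before the $j$-th cutoff, which determine $d(u)$. There are three possibilities.

- The sale precedes the cutoff. Then the loss is at least $1-e^{-d(u)}$.
- There is neither a sale nor a cutoff. Then the loss is $1$.
- The cutoff is reached. Its agent is marked with probability $1/r$, so the conditional expected loss is at least $(1-e^{-r\eta})/r$.

In each case the conditional expected loss is at least $(1-r\eta)d(u)$. Since $\eta\to0$ and $\lambda\eta\to\infty$, inequalities (9) and (10) give, uniformly in $j$,
$$\frac{\lambda\eta}{n_j}\le\frac1{1-\delta/2}+o(1)\le1+\delta+o(1).\tag{11}$$

*Step 3: the case $\pi=1$.* Let $N_j=\sum_{i\le j-r-1}\nu_i$ and $W_0=0$. If $u\in I_j$ and $i\le j-r-1$, every offer before the $i$-th cutoff exceeds $u$. So at least $N_j$ rejections precede any sale. Any sale also has log-undiscounted price at most $u-d(u)$. Therefore
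$$\text{loss}\ge1-(1-W_{N_j})e^{-d(u)}\ge(1-\eta)\big(d(u)+W_{N_j}\big).$$

The constant $C=\mathbb E[\sup_{i\ge0}((1-\delta)i-\mu W_i)]$ depends only on $\delta$. It is finite, because this random walk has negative drift and steps bounded above. Put $s_j=(1-\delta)\lambda\mathbb E[N_j]/\mu$. Then $\lambda\mathbb E[W_{N_j}]\ge s_j-\lambda C/\mu=s_j-o(1)$.

Now (9) and (10) give $\lambda\eta/(1+n_j)\le2(1-s_j)+o(1)$. In particular, $n_j\to\infty$ uniformly in $j$. Using also (11) in the case of arbitrary distributions, for large $\lambda$ we get
$$\frac{\lambda\eta}{n_j}\le f(s_j)+2\delta\qquad\text{for all }j\le K-r.\tag{12}$$

*Step 4: summing over the price range.* The sequence $s_j$ is non-decreasing, and (12) implies $s_j<1+\delta$ for $j\le K-r$. It also implies
$$s_{j+r+1}-s_{j+r}=\frac{(1-\delta)n_j}{c\lambda}\ge\frac{(1-\delta)\eta}{c\,(f(s_j)+2\delta)}.$$
Fix $a\in\{0,\delta,\dots,1\}$, and suppose $j_1,\dots,j_2$ are the indices at most $K-r$ with $s_j\in[a,a+\delta)$. Sum the last inequality over $j_1\le j\le j_2-r-1$, and use that $f$ is non-increasing. This gives
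$$(j_2-j_1-r)\,\eta\le\frac{c\,\delta\,(f(a)+2\delta)}{1-\delta}.$$
Adding over the $r+1$ values of $a$,
$$\big(K-r-(r+1)^2\big)\eta\le\frac c{1-\delta}\sum_a\delta\,(f(a)+2\delta).$$
Letting $\lambda\to\infty$ and then $r\to\infty$ yields $L\le c\int_0^1f$. ∎
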